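# A Short Proof of the Constant Factor Approximation for Data Management in Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

In static data management, copies of shared objects are placed in a network so as to minimize the cost of storing, reading and updating them. Krick, Räcke and Westermann proved that a deterministic combinatorial algorithm approximates this problem within a constant factor in polynomial time. Their model has an arbitrary undirected network, non-negative fees, no memory capacities, and writes that update all copies.

We give a short, self-contained proof of this theorem in the same model. Every node receives one radius, and a single greedy scan yields a placement whose cost is at most 25 times the optimum. The proof needs no facility location subroutine, no linear program and no randomization. For objects with at least one write request, our lemmas also give a short analysis of the original three-phase algorithm.

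## 1 Introduction

A provider of shared data pays for memory and for transmission. An additional copy of an object shortens the reads in its neighborhood. However, it has to be stored, and every write has to reach it. The static data management problem asks for the best trade-off when the request frequencies are known in advance.

The first constant factor analysis stated for this problem, by Krick, Räcke and Westermann [8], handles storage and updates by separate mechanisms. We show that one quantity can handle both: the least cost per request at which a node can serve at least as many requests as there are writes.

### 1.1 The cost based model

We use the model of [8]. The network is a connected undirected graph $G=(V,E)$ with $n$ nodes. Each node $v$ has a storage fee $c_s(v)\ge 0$, and each edge $e$ has a transmission fee $c_t(e)\ge 0$. We regard the transmission fees as lengths. We write $d(u,v)$ for the shortest path distance, and $d(v,S)$ for the distance from $v$ to a closest node of $S$.

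For each object in a set $X$, the input specifies how many read and write requests every node issues. These numbers may be given in binary. Whenever a distance is measured, a request stands for the node that issues it.

A *placement* of an object consists of a nonempty set $S\subseteq V$ of nodes holding copies and, for each write request $w$, an *update set*. This is a multi-set of edges that connects $w$ with all nodes of $S$. The cost of the placement is the sum of the following terms.

- Each node $u\in S$ contributes $c_s(u)$.
- Each read request $r$ contributes $d(r,S)$.
- Each write request contributes the total length of its update set.

The goal is to minimize the cost, summed over all objects. Since there are no capacities, the objects do not interact. In particular, everything below remains valid if the fees depend on the object.

### 1.2 Previous and related work

The problem is NP-hard even without storage fees [13]. The algorithm of [8] solves a facility location instance, then adds copies, and finally deletes copies. Its analysis uses two radii per node and two auxiliary classes of solutions, the restricted and the proper placements. The estimates given there add up to a ratio above 600.

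If all writes use one multi-cast tree, which loses only a constant factor, the problem becomes connected facility location (see Swamy and Kumar [11]). For that problem, constant ratios have been obtained by gathering clients through facility location with lower bounds [7] (see also [2]), by rounding a linear program [3], and by a primal-dual algorithm with ratio 8.55 [11].

The simplest earlier approach known to us is random sampling. Gupta, Kumar and Roughgarden [4] used it for the case without opening costs. Opening costs are treated in [5] and by Eisenbrand et al. [1], who sample clients from an approximate facility location solution and obtain the ratio 4.00. To derive the theorem of [8] in this way, one needs a facility location algorithm with its own analysis, the analysis of the sampling step, a derandomization [1, 12], and the translation between the two models.

Our proof builds on several known ideas.

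- The greedy scan, and the argument for Claim 4, are those of Mettu and Plaxton [10] for facility location. For an object without writes, our radius equals theirs.
- The update rule, the use of the number of writes as a threshold, and the detours in Lemma 1 come from [8]. Such thresholds also appear in [2, 7].
- Discarding distant requests by Markov's inequality is the filtering technique of Lin and Vitter [9]. It is also used in [8].
- Lemma 2 arranges the requests on a cycle around an optimal tree, as in the core detouring analysis of [1]. It then averages over cyclic shifts, as in tour partitioning [6].

### 1.3 New results

In Section 2 we prove the main theorem of [8] with the ratio 25 (Theorem 3). The algorithm is deterministic and combinatorial. Given the distances, it takes $O(n^2\log n)$ operations per object. The comparison is with the unrestricted optimum, in which every write may use its own Steiner tree.

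The new ingredients are a radius with the write threshold built in, and a direct bound on the sum of these radii (Lemma 2). With them, one scan and one charging argument control storage, reads and updates together. The optimal placement is never modified, and no result from the literature on approximation algorithms is used. Our aim is simplicity; the methods of [1, 11] give smaller constants.

Section 3 is not needed for this proof. It shows that Lemmas 1 and 2 also yield a constant ratio for the particular algorithm of [8], for objects with at least one write request. We do not revisit the algorithm for trees in [8].

## 2 The approximation algorithm for arbitrary networks

We treat one object at a time. Let $R$ be the set of all its requests, reads and writes alike, where repeated requests count as distinct elements. Let $W\le |R|$ be the number of writes. We assume $R\neq\emptyset$, since otherwise one copy on a cheapest node is optimal.

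The algorithm only has to choose the set $S$, because writes follow a fixed *update rule*. A write travels to its closest copy and from there along a minimum spanning tree of $S$ with respect to $d$. Each edge of this tree is realized by a shortest path in $G$.

Fix an optimal placement, with copies $S^*$ and cost $\mathrm{OPT}$. For $r\in R$, let $s(r)$ be a closest node of $S^*$, and let $\delta(r)=d(r,s(r))$. For a write $w$, let $\ell(w)$ be the length of its update set in this placement. Then $\sum_w \ell(w)\le \mathrm{OPT}$. Moreover, $\delta(w)\le \ell(w)$, and hence

$$\sum_{s\in S^*}c_s(s)+\sum_{r\in R}\delta(r)\;\le\;\mathrm{OPT}. \tag{1}$$

Walking around a tree contained in the update set of $w$ gives a closed walk of length at most $2\ell(w)$ that starts at $w$ and visits all of $S^*$. We call it the *tour of $w$*.

**Lemma 1** *Under the update rule, every nonempty set $S\subseteq V$ has cost at most*

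$$2\,\mathrm{OPT}+\sum_{r\in R}d(r,S)+\sum_{u\in S}\bigl(c_s(u)+2W\,d(u,S^*)\bigr).$$

**Proof.** Extend the tour of a write $w$ by a round trip to each $u\in S$ from the node of $S^*$ closest to $u$. Up to its first node in $S$, the new walk has length at least $d(w,S)$. The remainder visits all of $S$, so it is at least as long as a minimum spanning tree of $S$. Thus $w$ costs at most $2\ell(w)+2\sum_{u\in S}d(u,S^*)$. Sum over the $W$ writes, and add the cost of reading and storing. ■

### 2.1 Radii

The *radius* of a node $v$ is

$$\rho(v):=\min\left\{\frac{c_s(v)+\sum_{r\in A}d(v,r)}{|A|}\;:\;\emptyset\ne A\subseteq R,\ |A|\ge W\right\}.$$

A copy in the optimal placement may serve far fewer than $W$ requests. Nevertheless, the radii of the optimal copies are small on average, because a copy can borrow requests from its successors on a tour.

**Lemma 2** $\displaystyle\sum_{r\in R}\rho(s(r))\le 3\,\mathrm{OPT}$.

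**Proof.** For $s\in S^*$, let $R_s=\{r\in R: s(r)=s\}$. Give each $r\in R_s$ the share

$$p(r):=\frac{c_s(s)+\sum_{q\in R_s}\delta(q)}{|R_s|}.$$

By (1), the shares sum to at most $\mathrm{OPT}$. If $W=0$, then $\rho(s(r))\le p(r)$, and we are done.

Otherwise take a shortest one of the $W$ tours. Its length $L$ satisfies $WL\le 2\,\mathrm{OPT}$. Number the requests $r_1,\dots,r_{|R|}$ in the order in which this tour first visits the nodes $s(r)$. Read indices modulo $|R|$, and put $s_i=s(r_i)$. Then $\sum_i d(s_i,s_{i+1})\le L$, so the triangle inequality gives $\sum_i d(s_i,s_{i+j})\le jL$ for all $j\ge0$.

The set $R_{s_i}\cup\{r_i,\dots,r_{i+W-1}\}$ has at least $\max\{|R_{s_i}|,W\}$ elements. Using it in the definition of $\rho(s_i)$ yields

$$\rho(s_i)\;\le\;p(r_i)+\frac1W\sum_{j=0}^{W-1}\bigl(d(s_i,s_{i+j})+\delta(r_{i+j})\bigr).$$

Summing over $i$, we obtain

$$\sum_i\rho(s_i)\;\le\;\mathrm{OPT}+\frac{W-1}{2}\,L+\sum_{r\in R}\delta(r)\;\le\;3\,\mathrm{OPT}. \qquad ■$$

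### 2.2 The approximation algorithm

The algorithm starts without any copies and makes one pass.

> Scan the nodes in order of non-decreasing radius. Store a copy on the current node $v$ unless there is already a copy at distance at most $6\rho(v)$ from $v$.

Let $S$ be the resulting set. It contains the first node scanned.

**Theorem 3** *For every instance of the model in Section 1.1, the set $S$ with the update rule costs at most $25\,\mathrm{OPT}$. Given the distances, it can be computed deterministically with $O(n^2\log n)$ operations per object.*

**Proof.** Give each request $r$ the *budget*

$$b(r):=\delta(r)+6\rho(s(r)).$$

By (1) and Lemma 2, the budgets sum to at most $19\,\mathrm{OPT}$. The scan has the following effect on them.

**Claim 4** *For all $r\in R$ and $u\in S$, we have $d(r,S)\le b(r)$ and $6\rho(u)\le d(u,r)+b(r)$.*

**Proof.** Once $s(r)$ has been scanned, some copy lies within distance $6\rho(s(r))$ of $s(r)$, and hence within distance $b(r)$ of $r$. This proves the first inequality. The second is immediate if $\rho(u)\le\rho(s(r))$. Otherwise that copy already existed when $u$ was scanned. Its distance from $u$ is therefore larger than $6\rho(u)$, and it is at most $d(u,r)+b(r)$. ■

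Next, we find for each copy a private set of requests that pays for it.

**Claim 5** *There are pairwise disjoint sets $B_u\subseteq R$, for $u\in S$, such that*

$$c_s(u)+2W\,d(u,S^*)+\sum_{r\in B_u}d(r,S)\;\le\;\sum_{r\in B_u}\bigl(b(r)+4\delta(r)\bigr).$$

**Proof.** Let $A$ attain the minimum in the definition of $\rho(u)$, and let $a$ be the mean of $d(u,r)$ over $A$. Thus $c_s(u)+|A|\,a=|A|\,\rho(u)$, and in particular $a\le\rho(u)$. Define

$$B_u:=\{r\in A: d(u,r)\le 2\rho(u)\}.$$

These sets are disjoint, because the scan keeps distinct $u,u'\in S$ more than $6\max\{\rho(u),\rho(u')\}$ apart. Markov's inequality gives $|A|\le 2|B_u|$. Since only requests at distance above $a$ were discarded, the mean of $d(u,r)$ over $B_u$ is at most $a$.

Let $\bar\delta$ and $\bar b$ be the means of $\delta(r)$ and $b(r)$ over $B_u$. Average the inequality $d(u,S^*)\le d(u,r)+\delta(r)$ and the second inequality of Claim 4 over $B_u$. This gives

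$$d(u,S^*)\le a+\bar\delta\qquad\text{and}\qquad 5\rho(u)\le 6\rho(u)-a\le\bar b.$$

As $W\le|A|$, it follows that

$$c_s(u)+2W\,d(u,S^*)\;\le\;2\bigl(c_s(u)+|A|\,(a+\bar\delta)\bigr)\;=\;2|A|\,(\rho(u)+\bar\delta)\;\le\;4|B_u|\,(\rho(u)+\bar\delta).$$

In addition, $\sum_{r\in B_u}d(r,S)\le|B_u|\,a\le|B_u|\,\rho(u)$. The total is at most $|B_u|\,(5\rho(u)+4\bar\delta)\le|B_u|\,(\bar b+4\bar\delta)$. ■

Insert Claim 5 into Lemma 1, and use $d(r,S)\le b(r)$ for the requests that lie in no set $B_u$. The cost of $S$ is at most

$$2\,\mathrm{OPT}+\sum_{r\in R}\bigl(b(r)+4\delta(r)\bigr)\;\le\;(2+19+4)\,\mathrm{OPT}\;=\;25\,\mathrm{OPT}.$$

It remains to bound the running time. Among sets of size $k$, the quotient defining $\rho(v)$ is minimized by the $k$ requests closest to $v$. While the requests of a single node at distance $x$ are being added, it has the form $x+\mathrm{const}/k$, which is monotone in $k$. So it suffices to test $k=\max\{W,1\}$ and the at most $n$ larger sizes at which the requests of a node are exhausted. Sorting and prefix sums do this with $O(n\log n)$ operations per node. The scan, the closest copies and the spanning tree take $O(n^2)$ operations. ■

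## 3 The three-phase algorithm

Theorem 7 of [8] is phrased for a particular algorithm. We now derive it in that form as well.

For $1\le z\le|R|$, let $a_z(v)$ be the mean distance from $v$ to its $z$ closest requests, and put $a_0(v)=0$. The *write radius* is $r_w(v)=a_W(v)$; this definition requires $W\geq 1$. The *storage radius* $r_s(v)$ is chosen together with an integer $z=z_s(v)\ge1$. Of its definition, we use only that

$$c_s(v)<z\cdot r_s(v)\qquad\text{and}\qquad a_{z-1}(v)\le r_s(v)<a_z(v). \tag{2}$$

The three phases are as follows.

1. Compute an $f$-approximate solution of the facility location problem, which is to minimize $\sum_{u\in F}c_s(u)+\sum_{r\in R}d(r,F)$ over nonempty $F\subseteq V$.
2. While some node $v$ is farther than $5r_s(v)$ from all copies, store a copy on $v$.
3. Scan the copies by non-decreasing write radius. If the current copy $v$ is still present, delete every other copy $u$ with $d(u,v)\le4r_w(u)$.

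**Theorem 6** *Let $W\ge1$, and let the storage radii satisfy (2). With the update rule, the three-phase algorithm yields cost at most $(30f+102)\,\mathrm{OPT}$.*

**Proof.** Let $F$ be the set of copies during the first two phases. Let $F_1\subseteq F$ consist of the nodes with $z_s(v)=1$ that are added in phase 2. Put

$$C:=\sum_{u\in F\setminus F_1}c_s(u)\qquad\text{and}\qquad\Phi:=C+\sum_{r\in R}d(r,F).$$

After phase 1 we have $\Phi\le f\cdot\mathrm{OPT}$ by (1). Phase 2 does not increase $\Phi$. This is clear for a new node of $F_1$. A new node $v$ with $z=z_s(v)\ge2$ saves each request $r$ at least $5r_s(v)-2d(v,r)$. By (2), its $z-1$ closest requests together save at least $3(z-1)\,r_s(v)\ge z\,r_s(v)>c_s(v)$.

Let $S$ be the set left after phase 3. A copy that is present at its own turn survives, since a later copy close enough to delete it is deleted at that turn. Hence $d(u,S)\le4r_w(u)$ for all $u\in F$. Moreover, distinct $u,u'\in S$ are more than $4\max\{r_w(u),r_w(u')\}$ apart.

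The definitions give $r_w(u)\le d(u,v)+r_w(v)\le d(u,v)+\rho(v)$ for all nodes $u,v$. For a request $r$, take $v=s(r)$ and a node $u\in F$ closest to $r$. Then

$$d(r,S)\;\le\;d(r,F)+4r_w(u)\;\le\;5\,d(r,F)+4\delta(r)+4\rho(s(r)).$$

With $D:=\sum_{r\in R}d(r,S)$, Lemma 2 and (1) yield $C+D\le(5f+16)\,\mathrm{OPT}$.

For $u\in S$, let $B_u$ now be the set of requests within distance $2r_w(u)$ of $u$. These sets are disjoint, and $d(u,r)=d(r,S)$ for $r\in B_u$. By Markov's inequality, $|B_u|\ge W/2>0$. Therefore

$$W\,d(u,S^*)\le2\sum_{r\in B_u}\bigl(d(r,S)+\delta(r)\bigr).$$

If $u\in S\cap F_1$, then (2) gives $c_s(u)<a_1(u)\le d(r,S)$ for any $r\in B_u$. So storing $S$ costs at most $C+D$. By Lemma 1, the total cost is at most

$$2\,\mathrm{OPT}+D+(C+D)+4(D+\mathrm{OPT})\;\le\;6(C+D)+6\,\mathrm{OPT}\;\le\;(30f+102)\,\mathrm{OPT}. \qquad ■$$

## References

[1] F. Eisenbrand, F. Grandoni, T. Rothvoß, and G. Schäfer. Connected facility location via random facility sampling and core detouring. *Journal of Computer and System Sciences*, 76(8):709–726, 2010.

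[2] S. Guha, A. Meyerson, and K. Munagala. Hierarchical placement and network design problems. In *Proceedings of the 41st IEEE Symposium on Foundations of Computer Science (FOCS)*, 2000.

[3] A. Gupta, J. Kleinberg, A. Kumar, R. Rastogi, and B. Yener. Provisioning a virtual private network: A network design problem for multicommodity flow. In *Proceedings of the 33rd ACM Symposium on Theory of Computing (STOC)*, 2001.

[4] A. Gupta, A. Kumar, and T. Roughgarden. Simpler and better approximation algorithms for network design. In *Proceedings of the 35th ACM Symposium on Theory of Computing (STOC)*, 2003.

[5] A. Gupta, A. Srinivasan, and É. Tardos. Cost-sharing mechanisms for network design. *Algorithmica*, 50(1):98–119, 2008.

[6] M. Haimovich and A. H. G. Rinnooy Kan. Bounds and heuristics for capacitated routing problems. *Mathematics of Operations Research*, 10(4):527–542, 1985.

[7] D. Karger and M. Minkoff. Building Steiner trees with incomplete global knowledge. In *Proceedings of the 41st IEEE Symposium on Foundations of Computer Science (FOCS)*, pages 613–623, 2000.

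[8] C. Krick, H. Räcke, and M. Westermann. Approximation algorithms for data management in networks. In *Proceedings of the 13th ACM Symposium on Parallel Algorithms and Architectures (SPAA)*, 2001. Numbering follows Technical Report ALCOMFT-TR-01-71.

[9] J.-H. Lin and J. S. Vitter. ε-approximations with minimum packing constraint violation. In *Proceedings of the 24th ACM Symposium on Theory of Computing (STOC)*, 1992.

[10] R. Mettu and C. G. Plaxton. The online median problem. *SIAM Journal on Computing*, 32(3):816–832, 2003.

[11] C. Swamy and A. Kumar. Primal-dual algorithms for connected facility location problems. *Algorithmica*, 40(4):245–269, 2004.

[12] A. van Zuylen. Deterministic sampling algorithms for network design. *Algorithmica*, 60(1):110–151, 2011.

[13] O. Wolfson and A. Milo. The multicast policy and its relationship to replicated data placement. *ACM Transactions on Database Systems*, 16(1):181–205, 1991.
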